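\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\Zs}{\mathsf{Z}}
\newcommand{\Bs}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Os}{O_{\!*}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}

\title{Classification of Stationary Scaling Limits for Constant-Stepsize SGD with Degenerate Markov Noise}
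\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the small-stepsize limits of the invariant law of SGD for smooth, strongly convex objectives and exogenous Markov noise, with no nondegeneracy assumption on the noise. To every order in the stepsize $\alpha$, the stationary iterate is a polynomial in finitely many rescaled coordinates, with coefficients depending on the Markov state. These coordinates converge at rate $\sqrt\alpha$ in 1-Wasserstein distance to the invariant law of a hypoelliptic triangular polynomial diffusion with a sign symmetry. The limit is unique up to polynomial automorphisms, and every law of this type is produced by finite-sum SGD. It follows that each smooth observable either has a standard deviation of exact order $\alpha^{\kappa/2}$ for an integer $\kappa$, together with a nonconstant limit law, or fluctuates less than every power of $\alpha$. For analytic finite-state problems with contracting steps, the second case means that the observable is deterministic. Two noise processes with the same marginal law and autocovariances can give different exponents.
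\end{abstract}

\section{Introduction}
With a fixed stepsize, stochastic gradient descent (SGD) settles into a steady state, and a basic problem is to describe that state when the stepsize is small. We study the recursion
\begin{equation}
X_{k+1}=X_k-\alpha\nabla f(X_k)+\alpha\xi(X_k,Z_k),\qquad k\ge0,
\label{eq:sgd}
\end{equation}
in $\R^d$. The objective $f$ is strongly convex, with minimizer $x_\star$ and Hessian $H=\nabla^2f(x_\star)$. The Markov chain $(Z_k)$ evolves independently of the iterate, and the noise has mean zero under its invariant law $\pi$.

The classical answer is that $(X_k-x_\star)/\sqrt\alpha$ is approximately $\cN(0,\Sigma)$ at stationarity, where
\begin{equation}
H\Sigma+\Sigma H=\Sigma_M,\qquad
\Sigma_M=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Bigl(\sum_{k<n}\xi(x_\star,Z_k)\Bigr).
\label{eq:lyap}
\end{equation}
For additive noise with $\Sigma_M\succ0$, Seo \cite{Seo} proves that the error is $O(\sqrt\alpha)$ in $W_1$. A four-state example in that paper attains this order through a third-order temporal moment, which $\Sigma_M$ does not see.

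If $\Sigma_M$ vanishes on an eigenvector of $H$, then $\Sigma$ is singular. The Gaussian limit then gives neither the size nor the shape of the fluctuations in the null directions. This happens for standard algorithms: under random reshuffling, $\Sigma_M=0$ and every direction is null \cite{HuDoshiEun}. Curvature and higher-order temporal dependence, which are corrections in \cite{Seo}, can then determine the leading term.

\paragraph{Main contribution.}
We describe the steady state without any assumption on $\Sigma_M$. Theorem~\ref{thm:main} constructs coordinates that determine the iterate to all orders and have an absolutely continuous limit, reached at rate $\sqrt\alpha$. Theorem~\ref{thm:obs} deduces the scale and the limit law of each smooth observable. Theorem~\ref{thm:converse} shows that the class of limits in Theorem~\ref{thm:main} is exact: every member occurs, even with a quadratic objective.

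\paragraph{Proof architecture.}
We begin with the usual rescaling and refine it one coordinate at a time. Whenever the current limit is singular, an algebraic argument finds a polynomial graph that carries it. We subtract the graph, magnify the residual by $\alpha^{-1/2}$, and solve a Poisson equation for the noise that becomes visible. Placing the new coordinate last keeps the limiting equation triangular. Triangularity gives moment and stability bounds at every stage. To obtain the rate, we correct the limiting density to a signed measure that one update changes by only $O(\alpha^{3/2})$.

\paragraph{Related work.}
Gaussian limits and moment expansions for the steady state are established in \cite{Pflug,DDB,CMM}, and Wasserstein rates in \cite{Wang,Seo,ZhangXie}. Non-Gaussian limits are known when the drift is flat \cite{CMM,ZMM} or nondifferentiable \cite{ZhangXie}. Here the drift is regular and the degeneracy lies in the noise. Mean-square error and bias under reshuffling are studied in \cite{Ying,EVV}. Poisson correctors and perturbed test functions are classical \cite{PSV,BMP}. From \cite{Seo} we take the idea of starting a comparison process in the limit law, so that its density supplies the smoothing. Appendix~\ref{app:related} gives a closer comparison and credits the geometric ideas behind the refinement.

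\section{Problem setup and main results}
\label{sec:setup}
Throughout, $\eps=\sqrt\alpha$, $|\cdot|$ is the Euclidean norm, and $\norm{\cdot}_p$ is the $L^p$ norm. We write $U=\Os(\eps^j)$ if $\limsup_{\eps\downarrow0}\eps^{-j}\norm{U}_p<\infty$ for every $p<\infty$. Constants are independent of $\alpha$, and estimates are asserted for sufficiently small $\alpha$. A \emph{polynomial} such as $R(v,z)$ or $G(y,z,z')$ is a polynomial in the Euclidean variables whose coefficients are bounded measurable functions of the Markov states. It depends on $\eps$ only if $\eps$ is listed as a variable.

\paragraph{Objective assumptions.}
The function $f$ is $m$-strongly convex with $m>0$, its gradient is $L$-Lipschitz, and it is $C^\infty$ near $x_\star$.

\paragraph{Markovian noise assumptions.}
The kernel $P$ of $(Z_k)$ is either uniformly ergodic on a Polish space $\Zs$ or irreducible on a finite set $\Zs$. The second case allows periodic schemes such as reshuffling. In both cases there is a signed kernel $\cK$ of uniformly bounded total variation with
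\begin{equation}
(I-P)\cK=\cK(I-P)=I-\pi,
\label{eq:K}
\end{equation}
where $\pi$ also denotes the averaging operator. One takes $\cK=\sum_{j\ge0}(P^j-\pi)$ or $\cK=(I-P+\pi)^{-1}-\pi$, respectively.

The noise $\xi$ is measurable and $L$-Lipschitz in $x$, and $\int\xi(x,z)\pi(\mathrm dz)=0$ for every $x$. On some ball around $x_\star$ it is $C^\infty$ in $x$, and each derivative, including that of order zero, is bounded uniformly in $z$. This covers additive noise and finite-sum SGD, for which $\xi(\cdot,z)=\nabla f-\nabla f_z$. The components $f_z$ need not be convex.

The joint chain $(X_k,Z_k)$ has an invariant law for small $\alpha$ (Lemma~\ref{lem:moments}). We let $(X_\alpha,Z_\alpha)$ have any such law. The limiting objects below do not depend on this choice.

\paragraph{Limit laws.}
A vector field on $\R^r$ is \emph{strictly triangular} if its $i$th component is a polynomial in $y_{<i}=(y_1,\dots,y_{i-1})$. A \emph{triangular diffusion} is an It\^o equation
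\begin{equation}
\mathrm dY_t=b(Y_t)\dd t+\sum_{l=1}^n\sigma_l(Y_t)\dd W^l_t,\qquad b(y)=-\Lambda y+b_0(y),
\label{eq:sde}
\end{equation}
where $\Lambda=\diag(\lambda_1,\dots,\lambda_r)\succ0$ and $b_0,\sigma_1,\dots,\sigma_n$ are strictly triangular. Solving for one coordinate after another shows that it has a unique invariant law. It also shows that the stationary solution lies in a finite sum of Wiener chaoses, and so has all moments. The diffusion is \emph{balanced} if there is a diagonal sign matrix $S$ with
\[
b(Sy)=Sb(y),\qquad \sigma_l(Sy)=-S\sigma_l(y),\quad 1\le l\le n.
\]
Let $\fT_r$ be the set of absolutely continuous invariant laws of balanced triangular diffusions on $\R^r$. The set $\fT_0$ consists of the point mass on $\R^0$. Two laws are \emph{equivalent} if one is the image of the other under a polynomial map with a polynomial inverse.

Let $\cH_N$ be the set of measurable $h:\R^r\times\Zs\to\R$ such that $h(0,z)=0$ and
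\[
|h(v,z)-h(v',z)|\le(1+|v|+|v'|)^N|v-v'|.
\]
For laws with $Z$-marginal $\pi$, set $\mathsf d_N(\mu,\mu')=\sup_{h\in\cH_N}|\mu h-\mu'h|$. The distance $\mathsf d_0$ dominates the $W_1$ distance between the first marginals.

\begin{theorem}[Scaling limit of the invariant law]
\label{thm:main}
There are an integer $r\in\{0,\dots,d\}$, a law $\gamma\in\fT_r$, an $\R^r$-valued map $\Psi(\eps,x,z)$ polynomial in $(\eps,\eps^{-1},x)$, and $\R^d$-valued polynomials $R_j(v,z)$, $j\ge1$, with the following properties. The vector $V_\alpha=\Psi(\sqrt\alpha,X_\alpha,Z_\alpha)$ is $\Os(1)$, and for all $N,K\ge0$,
\begin{gather}
\mathsf d_N\bigl(\Law(V_\alpha,Z_\alpha),\gamma\otimes\pi\bigr)\le C_N\sqrt\alpha,
\label{eq:rate}\\
X_\alpha=x_\star+\sum_{j=1}^K\alpha^{j/2}R_j(V_\alpha,Z_\alpha)+\Os\bigl(\alpha^{(K+1)/2}\bigr).
\label{eq:expansion}
\end{gather}
The density of $\gamma$ is a Schwartz function. These properties determine $r$ uniquely and determine $\gamma$ up to equivalence.
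\end{theorem}

Absolute continuity of $\gamma$ says that no coordinate of $V_\alpha$ is redundant, and \eqref{eq:expansion} says that none is missing. If $\Sigma\succ0$, the construction stops at its first step and gives the Gaussian bound of order $\sqrt\alpha$.

In the next theorem we may condition on a set $\Bs$ of Markov states, for instance on the start of an epoch. The choice $\Bs=\Zs$ gives the unconditional law.

\begin{theorem}[Exponents and limit laws of observables]
\label{thm:obs}
Let $\phi:\R^d\to\R$ be measurable, of polynomial growth, and $C^\infty$ near $x_\star$. Let $\pi(\Bs)>0$, and let $m_\alpha$ and $s_\alpha$ be the mean and standard deviation of $\phi(X_\alpha)$ given $Z_\alpha\in\Bs$. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] There are an integer $\kappa\ge1$, a constant $\tau>0$, and a polynomial $Q(v,z)$ such that $s_\alpha=\tau\alpha^{\kappa/2}(1+O(\sqrt\alpha))$ and, with $(V,Z)\sim\gamma\otimes\pi$,
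\begin{equation}
W_1\!\left(\Law\Bigl(\frac{\phi(X_\alpha)-m_\alpha}{s_\alpha}\Bigm|Z_\alpha\in\Bs\Bigr),\ \Law\bigl(Q(V,Z)\mid Z\in\Bs\bigr)\right)\le C\sqrt\alpha.
\label{eq:obs}
\end{equation}
\item[(b)] $s_\alpha=O(\alpha^K)$ for every $K$.
\end{enumerate}
Suppose in addition that $\Zs$ is finite, that $f$, $\phi$, and each $\xi(\cdot,z)$ are real analytic on $\R^d$, and that each field $\nabla f-\xi(\cdot,z)$ is strongly monotone. Then (b) implies $s_\alpha=0$ for all sufficiently small $\alpha$.
\end{theorem}

The order $\sqrt\alpha$ in \eqref{eq:obs} cannot be improved in general. This follows from the lower bound in \cite[Theorem~2]{Seo}, since standardization changes that example by only $O(\alpha)$.

\begin{theorem}[Every limit occurs]
\label{thm:converse}
Let $r\ge1$ and $\gamma\in\fT_r$. There is an instance of finite-sum SGD in $\R^r$, with a quadratic objective and a finite uniformly ergodic chain, whose limit in Theorem~\ref{thm:main} is equivalent to $\gamma$. Moreover, for some set $\Bs$ of states and positive integers $\omega_i$, the law of $(\alpha^{-\omega_i/2}X_{\alpha,i})_{i\le r}$ given $Z_\alpha\in\Bs$ converges to $\gamma$.
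\end{theorem}

Already $\fT_2$ contains laws that are not equivalent to a Gaussian. An example is the invariant law of
\[
\mathrm dY_1=-Y_1\dd t+\mathrm dW,\qquad \mathrm dY_2=(Y_1^2-Y_2)\dd t.
\]
It has a density by Proposition~\ref{prop:dichotomy}(b), but it is carried by a half-plane.

Finally, second-order information about the noise does not determine $\kappa$. Appendix~\ref{app:examples} gives one objective on $\R^2$ and two finite-state additive noises with the same symmetric marginal law and the same joint moments of orders one, two, and three. Their stationary second coordinates satisfy, respectively,
\begin{equation}
\frac{X_{\alpha,2}-\E X_{\alpha,2}}{\alpha^{5/2}}\Rightarrow\cN\bigl(0,\tfrac18\bigr)
\qquad\text{and}\qquad
\frac{X_{\alpha,2}-\E X_{\alpha,2}}{\alpha^{3}}\Rightarrow\frac{1-G^2+\zeta+\zeta'}4,
\label{eq:twins}
\end{equation}
where $G$ is standard normal, $\zeta,\zeta'$ are Rademacher, and the three are independent. The same appendix computes the limit at scale $\alpha^{3/2}$ for random reshuffling.

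\section{Normal forms and stationary approximation}
For a polynomial $B(y,z,z')$, define its mean, corrector, and martingale part by
\begin{align*}
\bar B(y)&=\iint B(y,z,z')P(z,\mathrm dz')\pi(\mathrm dz),\\
\chi_B(y,\cdot)&=\cK\int B(y,\cdot,z')P(\cdot,\mathrm dz'),\\
B^\circ(y,z,z')&=B(y,z,z')-\bar B(y)+\chi_B(y,z')-\chi_B(y,z).
\end{align*}
All three are polynomials. We call $B$ \emph{conditionally centered} if $\int B(y,z,z')P(z,\mathrm dz')=0$ for all $y,z$. By \eqref{eq:K}, $B^\circ$ is always conditionally centered.

For each small $\eps$, consider a stationary sequence $(Y_k,Z_k)$ in $\R^d\times\Zs$, adapted to a filtration in which $(Z_k)$ is Markov with kernel $P$. We say that $Y$ is in \emph{normal form} if there are polynomials $G_i(y,z,z')$, $i\ge1$, with the following properties.
\begin{enumerate}
\item[(N1)] $Y_0=\Os(1)$ and, for every $K$,
\[
Y_{k+1}=Y_k+\sum_{i=1}^K\eps^iG_i(Y_k,Z_k,Z_{k+1})+\Os(\eps^{K+1}).
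\]
\item[(N2)] $G_1$ is strictly triangular and conditionally centered, and $b=\bar G_2$ has the form in \eqref{eq:sde}.
\item[(N3)] For some diagonal sign matrix $S$, the formal series $F(\eps,y,z,z')=y+\sum_{i\ge1}\eps^iG_i(y,z,z')$ satisfies $F(-\eps,Sy,z,z')=SF(\eps,y,z,z')$.
\end{enumerate}
Let $e_1,\dots,e_n$ be an orthonormal basis of the span of the scalar coefficients of $G_1$ in $L^2(\pi(\mathrm dz)P(z,\mathrm dz'))$, and put $\sigma_l=\overline{G_1e_l}$. Then $G_1=\sum_l\sigma_le_l$ almost everywhere. The fields $b,\sigma_1,\dots,\sigma_n$ define the \emph{associated diffusion}. It is triangular by (N2) and balanced by (N3). Its generator is
\begin{equation}
\cA u=b\cdot\nabla u+\tfrac12\overline{G_1^\top(\nabla^2u)G_1}.
\label{eq:generator}
\end{equation}

The first $j$ coordinates of a triangular diffusion again form a triangular diffusion. Its \emph{rank} is the largest $j\ge0$ for which their invariant law is absolutely continuous. The rank of a normal form is that of its associated diffusion. We identify vector fields with first-order differential operators.

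\begin{proposition}[Density or invariant graph]
\label{prop:dichotomy}
Consider a triangular diffusion on $\R^d$ with generator $\cA$ and rank $r$.
\begin{enumerate}
\item[(a)] The invariant law of its first $r$ coordinates has a Schwartz density.
\item[(b)] If $j=r+1\le d$, there is a unique polynomial $q$ such that $u=y_j-q(y_{<j})$ satisfies $\sigma_lu=0$ for $1\le l\le n$ and $\cA u=-\lambda_ju$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Approximation of a normal form]
\label{prop:approx}
Assume (N1) for $K=2$ and (N2). Let $r$ be the rank, let $V$ consist of the first $r$ coordinates of $Y_0$, and let $\gamma$ be the invariant law of the first $r$ coordinates of the associated diffusion. Then
$\mathsf d_N(\Law(V,Z_0),\gamma\otimes\pi)\le C_N\eps$ for every $N$.
\end{proposition}

These propositions are proved in Appendices~\ref{app:dichotomy} and~\ref{app:approx}. We also use two elementary estimates, proved in Appendix~\ref{app:moments}.

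\begin{lemma}[Initial moment bound]
\label{lem:moments}
For small $\alpha$, the joint chain in \eqref{eq:sgd} has an invariant law. For any choice of invariant laws, $Z_\alpha\sim\pi$ and $X_\alpha-x_\star=\Os(\eps)$.
\end{lemma}

\begin{lemma}[Scalar filter]
\label{lem:filter}
Let $u_{k+1}=(1-\lambda\alpha)u_k+\eps D_{k+1}+\alpha E_{k+1}$, where $(D_k)$ is a martingale difference sequence and $0<\lambda\alpha\le\frac12$. For $p\ge2$ and $0\le c\le\lambda/2$, write $[u]_{p,c}=\sup_ke^{c\alpha k}\norm{u_k}_p$. Then
\[
[u]_{p,c}\le\norm{u_0}_p+C_{p,\lambda}\bigl([D]_{p,c}+[E]_{p,c}\bigr).
\]
If $c=0$ and $(u_k)$ is stationary with $u_0\in L^p$, the term $\norm{u_0}_p$ on the right can be omitted.
\end{lemma}

Lemma~\ref{lem:filter} is applied to Markovian terms through the following identity. Under (N1), we have $Y_{k+1}-Y_k=\Os(\eps)$, so for every polynomial $B$,
\begin{equation}
\begin{split}
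B(Y_k,Z_k,Z_{k+1})={}&\bar B(Y_k)+B^\circ(Y_k,Z_k,Z_{k+1})\\
&+\chi_B(Y_k,Z_k)-\chi_B(Y_{k+1},Z_{k+1})+\Os(\eps).
\end{split}
\label{eq:averaging}
\end{equation}
The $B^\circ$ terms are martingale differences of size $\Os(1)$.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
Translate and rotate so that $x_\star=0$ and $H$ is diagonal. Let $(X_k,Z_k)$ be stationary. We construct a sequence of normal forms with nondecreasing ranks.

\paragraph{Step 1: start from the diffusive scale.}
Let $\chi=\cK\xi(0,\cdot)$ and set $Y_k=X_k/\eps+\eps\chi(Z_k)$. Lemma~\ref{lem:moments} gives $Y_0=\Os(1)$. The order-$K$ Taylor remainder of $\nabla f-\xi(\cdot,z)$ at zero is at most $C_K|x|^{K+1}$ on all of $\R^d$. This follows from smoothness near zero and linear growth elsewhere. Substituting
\begin{equation}
x=\eps y-\eps^2\chi(z)
\label{eq:inverse0}
\end{equation}
in the Taylor polynomials gives (N1), with
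\[
G_1=\chi(z')-P\chi(z),\qquad G_2=-Hy+D_x\xi(0,z)y.
\]
Since $\xi(x,\cdot)$ is centered for every $x$, we have $\bar G_2=-Hy$, and (N2) holds. The substitution \eqref{eq:inverse0} is unchanged by $(\eps,y)\mapsto(-\eps,-y)$, so (N3) holds with $S=-I$.

\paragraph{Step 2: isolate a small coordinate.}
Let $Y$ be any normal form of rank $j-1<d$. Take $u=y_j-q(y_{<j})$ from Proposition~\ref{prop:dichotomy}(b), and let $\check y=(y_i)_{i\ne j}$. In the coordinates $(\check y,u)$, (N1) becomes an expansion with polynomial coefficients $A_i$ for $\check y$ and $B_i$ for $u$. The first two coefficients for $u$ are
\[
B_1=G_1\cdot\nabla u,\qquad B_2=G_2\cdot\nabla u+\tfrac12G_1^\top(\nabla^2u)G_1.
\]
We have $B_1=\sum_l(\sigma_lu)e_l=0$ for almost every $(z,z')$. The expansion concerns only the stationary chain, so we may replace $B_1$ by zero everywhere. By \eqref{eq:generator},
\begin{equation}
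\bar B_2=\cA u=-\lambda_ju.
\label{eq:B2}
\end{equation}
Put $u_k=u(Y_k)$ and $\tilde u_k=u_k+\alpha\chi_{B_2}(Y_k,Z_k)$. Equations \eqref{eq:averaging} and \eqref{eq:B2} give
\[
\tilde u_{k+1}=(1-\lambda_j\alpha)\tilde u_k+\eps^2B_2^\circ(Y_k,Z_k,Z_{k+1})+\Os(\eps^3).
\]
The stationary case of Lemma~\ref{lem:filter} yields $\tilde u_0=\Os(\eps)$. Hence $u_0=\Os(\eps)$.

\paragraph{Step 3: magnify that coordinate and place it last.}
Let $B_*(\check y,z,z')=B_2(\check y,0,z,z')$. It has mean zero by \eqref{eq:B2}. Define
\[
w_k=u_k/\eps+\eps\chi_{B_*}(\check Y_k,Z_k),\qquad Y'_k=(\check Y_k,w_k).
\]
Step~2 gives $Y_0'=\Os(1)$. The inverse substitution is
\begin{equation}
y_j=q(y_{<j})+u,\qquad u=\eps w-\eps^2\chi_{B_*}(\check y,z).
\label{eq:inverse}
\end{equation}
We claim that $Y'$ is in normal form.

Divide the expansion for $u$ by $\eps$, expand the increment of the corrector, and insert \eqref{eq:inverse}. Because $B_1=0$, no term of order $\eps^0$ appears in the increment. This proves (N1). With $A_i$, $B_i$, and their derivatives evaluated at $u=0$, the first two coefficients are
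\[
G_1'=\begin{pmatrix}A_1\\ B_*^\circ\end{pmatrix},\qquad
G_2'=\begin{pmatrix}A_2+w\,\partial_uA_1\\ w\,\partial_uB_2+B_3+A_1\cdot\nabla\chi_{B_*}(\check y,z')\end{pmatrix}.
\]
The field $G_1'$ is conditionally centered and does not involve $w$. Its upper block is obtained from $G_1$ by deleting component $j$ and setting $y_j=q(y_{<j})$. Thus $G_1'$ is strictly triangular.

Since $A_1$ is conditionally centered for every $u$, the term $w\,\partial_uA_1$ has mean zero. The upper block of $\bar G_2'$ is therefore obtained from $b$ by the same deletion and substitution. By \eqref{eq:B2}, the last component of $\bar G_2'$ is $-\lambda_jw$ plus a polynomial in $\check y$. This proves (N2).

For (N3), write $S=\diag(s_i)$ and let $\check S$ omit the $j$th entry. Because the associated diffusion is balanced, $s_ju(Sy)$ has the properties in Proposition~\ref{prop:dichotomy}(b). Uniqueness gives $u(Sy)=s_ju(y)$. The series in the coordinates $(\check y,u)$ therefore satisfies (N3) with signs $(\check S,s_j)$. In particular, $\chi_{B_*}(\check S\check y,z)=s_j\chi_{B_*}(\check y,z)$. Under
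\[
(\eps,\check y,w)\mapsto(-\eps,\check S\check y,-s_jw),
\]
the value of $u$ in \eqref{eq:inverse} is multiplied by $s_j$. Hence $Y'$ satisfies (N3) with signs $(\check S,-s_j)$.

We call $Y'$ the \emph{refinement} of $Y$. The first $j-1$ coordinates and their generator are unchanged, so refinement does not decrease the rank.

\paragraph{Step 4: identify the limit.}
Starting from Step~1, refine as long as the rank is less than $d$. Either the procedure stops at rank $r=d$, or it continues forever and the rank is eventually equal to some $r<d$. Fix a stage at which the rank has reached $r$, and let $V_\alpha$ be the first $r$ coordinates at that stage. Later refinements leave $V_\alpha$ unchanged.

Every change of variables is polynomial in $\eps$, $\eps^{-1}$, and the preceding coordinates. It is determined by $P$ and the Taylor coefficients of $f$ and $\xi$. Thus $V_\alpha=\Psi(\eps,X_\alpha,Z_\alpha)$ with $\Psi$ as in the theorem. The invariant law $\gamma$ of the first $r$ coordinates of the associated diffusion belongs to $\fT_r$. It has a Schwartz density by Proposition~\ref{prop:dichotomy}(a), and Proposition~\ref{prop:approx} gives \eqref{eq:rate}.

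\paragraph{Step 5: recover the iterate to all orders.}
Let $U^{(0)}$ denote the last $d-r$ coordinates at the fixed stage. By \eqref{eq:inverse0} and \eqref{eq:inverse},
\[
X_\alpha=\eps\,\Theta_0(\eps,V_\alpha,U^{(0)},Z_\alpha)
\]
for a polynomial $\Theta_0$, with no negative powers of $\eps$. If $r=d$, this proves \eqref{eq:expansion}.

Otherwise, group the later refinements into rounds of length $d-r$, and let $U^{(K)}$ be the last $d-r$ coordinates after $K$ rounds. Each refinement removes the coordinate in position $r+1$ and appends a new one. One round therefore processes each coordinate of $U^{(K)}$ exactly once. Each polynomial $q$ in that round depends only on $V_\alpha$, so \eqref{eq:inverse} gives
\[
U^{(K)}=q_K(V_\alpha)+\eps\,\Xi_K(\eps,V_\alpha,U^{(K+1)},Z_\alpha)
\]
with polynomials $q_K$ and $\Xi_K$. By induction on $K$,
\[
X_\alpha=\sum_{i=1}^K\eps^iR_i(V_\alpha,Z_\alpha)+\eps^{K+1}\Theta_K(\eps,V_\alpha,U^{(K)},Z_\alpha),
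\]
where $\Theta_K$ is a polynomial and $R_{K+1}(v,z)=\Theta_K(0,v,q_K(v),z)$. Since $(V_\alpha,U^{(K)})=\Os(1)$, this is \eqref{eq:expansion}.

\paragraph{Step 6: prove uniqueness.}
We allow conditioning on $Z_\alpha\in\Bs$, where $\pi(\Bs)>0$, because Appendix~\ref{app:converse} needs that version. Write $\pi_\Bs=\pi(\cdot\mid\Bs)$. By \eqref{eq:rate}, the conditional second moment of a polynomial in $(V_\alpha,Z_\alpha)$ converges to its second moment under $\gamma\otimes\pi_\Bs$. Since $\gamma$ has a density, every polynomial $A$ satisfies
\begin{equation}
\E\bigl[|A(V_\alpha,Z_\alpha)|^2\mid Z_\alpha\in\Bs\bigr]\to0
\quad\Longrightarrow\quad A(\cdot,z)\equiv0\ \text{for $\pi_\Bs$-almost every }z.
\label{eq:vanish}
\end{equation}

Suppose that $V'_\alpha=\Psi'(\eps,X_\alpha,Z_\alpha)$ and $\gamma'\in\fT_{r'}$ have the properties in the theorem under this conditioning. Insert \eqref{eq:expansion}, with $K$ large, into $\Psi'$. This gives
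\[
V'_\alpha=\sum_{i=-J}^0\eps^iT_i(V_\alpha,Z_\alpha)+\Os(\eps)
\]
with polynomials $T_i$. Since $V'_\alpha=\Os(1)$, \eqref{eq:vanish} eliminates the negative powers, starting with the lowest. Thus $V'_\alpha=T(V_\alpha,Z_\alpha)+\Os(\eps)$ for a polynomial $T$. By symmetry, $V_\alpha=T'(V'_\alpha,Z_\alpha)+\Os(\eps)$.

Compose these relations and apply \eqref{eq:vanish} and its counterpart for $V_\alpha'$. For $\pi_\Bs$-almost every $z$, the maps $T(\cdot,z)$ and $T'(\cdot,z)$ are mutually inverse. In particular, $r=r'$. Passing to the limit shows that $(v,z)\mapsto(T(v,z),z)$ sends $\gamma\otimes\pi_\Bs$ to $\gamma'\otimes\pi_\Bs$. Hence $T(\cdot,z)$ sends $\gamma$ to $\gamma'$ for almost every $z$. \qed

\appendix

\section{Connections with recent stationary approximation results}
\label{app:related}
Wang et al.\ \cite{Wang} obtain the Gaussian rate $\sqrt\alpha\log(1/\alpha)$ in $W_1$, and Seo \cite{Seo} removes the logarithm. Zhang and Xie \cite{ZhangXie} obtain the rate $\sqrt\alpha$ in $W_2$ for contractive stochastic approximation with multiplicative Markov noise. Li and Wu \cite{LiWu} allow singular covariances and several equilibria for independent data, and derive a generalized chi-square limit for the loss.

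All of these results describe $(X_\alpha-x_\star)/\sqrt\alpha$. In a null direction of $\Sigma$, even an error of order $\sqrt\alpha$ at that scale gives only the upper bound $O(\alpha)$ for the unscaled iterate. It cannot separate the two cases in \eqref{eq:twins}. Those cases also show that, at finer scales, the noise cannot be replaced by a Gaussian sequence with the same autocovariances. In exchange for reaching all scales, we assume more smoothness near $x_\star$ than these papers do. Our constants depend on the instance, and $r$ and $\kappa$ can jump when the instance is perturbed.

Graded polynomial models are classical in the local theory of hypoelliptic operators \cite{RS}, and non-Gaussian diffusion limits arise for random walks on nilpotent groups \cite{BB}. There the grading comes from a given family of vector fields or a given group. Here it has to be found together with the Poisson correctors, and no bracket condition is assumed. Subtracting a graph and dividing by the small parameter is a probabilistic version of the dilatations in N\'eron's smoothening process \cite[Chapter~3]{BLR}.

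\section{Moment estimates}
\label{app:moments}
\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Take $x_\star=0$ and put $\chi(x,\cdot)=\cK\xi(x,\cdot)$. This function is Lipschitz in $x$ and of linear growth, uniformly in $z$. Set $Y_k=(X_k+\alpha\chi(X_k,Z_k))/\eps$. For small $\alpha$ we have $|X_k|\le2\eps|Y_k|+C\alpha$, and \eqref{eq:K} gives
\[
Y_{k+1}-Y_k=-\eps\nabla f(\eps Y_k)+\eps D_{k+1}+\eps^3E_{k+1}.
\]
Here $D_{k+1}=\chi(X_k,Z_{k+1})-P\chi(X_k,Z_k)$ is a martingale difference, and $|D_{k+1}|+|E_{k+1}|\le C(1+\eps|Y_k|)$. In particular, $|Y_{k+1}-Y_k|\le C\eps(1+\eps|Y_k|)$.

Let $g_k=1+|Y_k|^2$ and $p\ge1$. A second-order Taylor expansion and strong convexity give, for $\alpha$ small depending on $p$,
\begin{align*}
\E[g_{k+1}^p\mid X_k,Z_k]
&\le g_k^p-2pm\alpha g_k^{p-1}|Y_k|^2+C_p\alpha g_k^{p-1}+C_p\eps^3g_k^p\\
&\le(1-m\alpha)g_k^p+C'_p\alpha.
\end{align*}
Under an invariant law, iteration and Jensen's inequality yield
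\[
\E\min\{g_0^p,R\}\le\E\min\{(1-m\alpha)^kg_0^p+C_p'/m,\,R\}.
\]
Let $k\to\infty$ and then $R\to\infty$ to obtain the moment bound. The $Z$-marginal is $\pi$ because $P$ has no other invariant law.

For existence, start from $\delta_0\otimes\pi$. The Ces\`aro averages of the laws are tight by the case $p=1$, and all have $Z$-marginal $\pi$. By the Scorza-Dragoni form of Lusin's theorem, weak convergence with a fixed $Z$-marginal extends to bounded functions that are continuous in $x$ and measurable in $z$. The joint kernel maps bounded continuous functions into this class. Hence every weak limit point is invariant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Solve the recursion and apply the Burkholder and Minkowski inequalities:
\[
\norm{u_k}_p\le e^{-\lambda\alpha k}\norm{u_0}_p
+C_p\Bigl(\alpha\sum_{i=1}^ke^{-2\lambda\alpha(k-i)}\norm{D_i}_p^2\Bigr)^{1/2}
+\alpha\sum_{i=1}^ke^{-\lambda\alpha(k-i)}\norm{E_i}_p.
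\]
Multiply by $e^{c\alpha k}$ and sum the geometric series. In the stationary case, let $k\to\infty$.
\end{proof}

\section{Proof of the density--graph alternative}
\label{app:dichotomy}
Let $\sigma_0=b-\frac12\sum_{l\ge1}(D\sigma_l)\sigma_l$, so that $\cA=\sigma_0+\frac12\sum_{l\ge1}\sigma_l^2$. The field $\sigma_0+\Lambda y$ is strictly triangular. Restrict all fields to the first $j$ coordinates. Let $\fn_j$ be the smallest linear space that contains $\sigma_1,\dots,\sigma_n$ and is stable under $\ad\sigma_l=[\sigma_l,\cdot]$ for $0\le l\le n$. By the Jacobi identity it is a Lie algebra, and its elements are strictly triangular.

This algebra is finite dimensional. Indeed, choose positive weights for $y_1,y_2,\dots$ successively so that no $\sigma_l$ raises the weighted degree of a polynomial. The polynomial vector fields with this property form a finite-dimensional Lie algebra.

Consider the following polynomial form of H\"ormander's condition:
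\begin{center}
$(\mathrm H_j)$\quad each of $\partial_1,\dots,\partial_j$ is a combination of elements of $\fn_j$ with polynomial coefficients.
\end{center}

\subsection{The algebraic alternative}
\begin{lemma}
\label{lem:algebra}
If $(\mathrm H_{j-1})$ holds and $(\mathrm H_j)$ fails, there is a unique polynomial $q$ such that $u=y_j-q(y_{<j})$ satisfies $\sigma_lu=0$ for $l\ge1$ and $\cA u=-\lambda_ju$.
\end{lemma}
\begin{proof}
Let $\mathcal R=\R[y_1,\dots,y_{j-1}]$, and let $\mathcal M$ be the $\mathcal R$-module generated by $\fn_j$. It is closed under brackets. Deleting the last component maps $\fn_j$ onto $\fn_{j-1}$. By $(\mathrm H_{j-1})$, $\mathcal M$ therefore contains fields
\[
E_i=\partial_i+\beta_i\partial_j,\qquad \beta_i\in\mathcal R,\quad i<j.
\]
The set $\mathcal I=\{a\in\mathcal R:a\partial_j\in\mathcal M\}$ is closed under differentiation, because $[E_i,a\partial_j]=(\partial_ia)\partial_j$. If it contained a nonzero polynomial, it would contain $1$, and $(\mathrm H_j)$ would hold. Hence $\mathcal I=\{0\}$.

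Now $[E_i,E_k]=(\partial_i\beta_k-\partial_k\beta_i)\partial_j$ must vanish. Thus $\beta_i=\partial_iq$ for some $q\in\mathcal R$. Put $u=y_j-q$. For $F=\sum_iF_i\partial_i\in\fn_j$,
\[
F-\sum_{i<j}F_iE_i=(Fu)\partial_j\in\mathcal M,
\]
so $Fu=0$. The polynomial $a=\sigma_0u+\lambda_ju$ lies in $\mathcal R$, and $Fa=[F,\sigma_0]u=0$ for all $F\in\fn_j$. Therefore $\partial_ia=E_ia=0$, and $a$ is constant. Adding a constant to $q$ makes $a=0$. Then $\cA u=\sigma_0u=-\lambda_ju$.

Let $u'$ be another solution. The fields that annihilate $u'$ include $\sigma_1,\dots,\sigma_n$ and form a space stable under every $\ad\sigma_l$, $l\ge0$. Hence they include $\fn_j$ and the $E_i$. It follows that $u-u'\in\mathcal R$ is constant. The eigenvalue equation forces this constant to be zero.
\end{proof}

\subsection{Regularity of the invariant law}
\begin{lemma}
\label{lem:schwartz}
Under $(\mathrm H_j)$, the invariant law $\gamma$ of the first $j$ coordinates has a Schwartz density.
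\end{lemma}
\begin{proof}
We follow Norris's proof of H\"ormander's theorem \cite{Norris} and track the starting point. Let $Y_t$ start at $y$, and let $J_t=\partial Y_t/\partial y$. This matrix is triangular with diagonal entries $e^{-\lambda_it}$. The entries of $Y_1$, $J_1$, and $J_1^{-1}$ are polynomials in $y$ with coefficients in a finite sum of Wiener chaoses. All their Malliavin--Sobolev norms therefore grow at most polynomially in $y$.

Write $\fn=\fn_j$ and fix an inner product on it. With $W^0_t=t$, let $M_t\in GL(\fn)$ solve
\[
\mathrm dM_t=\sum_{l=0}^nM_t(\ad\sigma_l)\circ\mathrm dW_t^l,\qquad M_0=I.
\]
This is a linear equation with constant coefficients, so $\sup_{t\le1}\norm{M_t^{\pm1}}$ has all moments. For $F\in\fn$ we have $J_t^{-1}F(Y_t)=(M_tF)(y)$, since both sides, viewed as linear maps of $F$, solve the same linear equation. Define a random quadratic form on $\fn^*$, independent of $y$, by
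\[
\mathcal Q(\ell)=\sum_{l=1}^n\int_0^1\ell(M_t\sigma_l)^2\dd t.
\]
The Malliavin matrix $\Gamma$ of $Y_1$ satisfies $e^\top\Gamma e=\mathcal Q(\ell_e)$, where $\ell_e(F)=\langle J_1^\top e,F(y)\rangle$. By $(\mathrm H_j)$, $|J_1^\top e|\le C(1+|y|)^{N}|\ell_e|$ for some $N$. Hence
\begin{equation}
\lambda_{\min}(\Gamma)^{-1}\le C(1+|y|)^{2N}\norm{J_1^{-1}}^2\lambda_{\min}(\mathcal Q)^{-1}.
\label{eq:malliavin}
\end{equation}

We use Norris's lemma \cite[Lemma~2.3.2]{Nualart} in the following form. Suppose that $\mathrm d\zeta=a\dd t+u\cdot\mathrm dW$, that $a$ is an It\^o process, and that $a$, $u$, and the coefficients of $a$ have suprema on $[0,1]$ with all moments. Then, for every $p$,
\[
\Pp\Bigl(\int_0^1\zeta^2\dd t<\delta^{20},\ \int_0^1(a^2+|u|^2)\dd t\ge\delta\Bigr)\le C_p\delta^p,
\]
where $C_p$ depends only on those moments.

Let $\mathfrak m$ be the set of $F\in\fn$ for which there is $\theta>0$ such that, for every $p$, as $\delta\downarrow0$,
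\[
\sup_{|\ell|=1}\Pp\Bigl(\mathcal Q(\ell)\le\delta,\ \int_0^1\ell(M_tF)^2\dd t\ge\delta^\theta\Bigr)=O(\delta^p).
\]
This is a linear space containing $\sigma_1,\dots,\sigma_n$. Norris's lemma with $\zeta_t=\ell(M_tF)$ shows that it is stable under $\ad\sigma_l$ for $l\ge1$, and under $\ad\sigma_0+\frac12\sum_{l\ge1}(\ad\sigma_l)^2$. Thus $\mathfrak m=\fn$.

For $|\ell|=1$, the sum of $\int_0^1\ell(M_tF)^2\dd t$ over an orthonormal basis of $\fn$ is at least $(\sup_{t\le1}\norm{M_t^{-1}})^{-2}$. It follows that $\sup_{|\ell|=1}\Pp(\mathcal Q(\ell)\le\delta)=O(\delta^p)$ for every $p$. The entries of $\mathcal Q$ have all moments, so the covering argument of \cite[Lemma~2.3.1]{Nualart} shows that $\lambda_{\min}(\mathcal Q)^{-1}$ has all moments.

By \eqref{eq:malliavin}, every moment of $\Gamma^{-1}$ grows at most polynomially in $y$. Malliavin integration by parts \cite[Proposition~2.1.4]{Nualart} now gives, for each polynomial $g$ and multi-index $\beta$,
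\[
\bigl|\E[g(Y_1)\partial^\beta\varphi(Y_1)]\bigr|\le C(1+|y|)^{N'}\norm{\varphi}_\infty,\qquad\varphi\in C_b^\infty,
\]
with $C$ and $N'$ depending on $g$ and $\beta$. Integrate over $y\sim\gamma$, use invariance, and take $\varphi=e^{\mathrm i\langle t,\cdot\rangle}$. Every derivative of the Fourier transform of $\gamma$ then decays faster than every power of $|t|$. The Fourier transform is thus a Schwartz function, and so is the density.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
Let $r'$ be the largest integer such that $(\mathrm H_0),\dots,(\mathrm H_{r'})$ all hold. By Lemma~\ref{lem:schwartz}, the first $r'$ coordinates have a Schwartz density. If $j=r'+1\le d$, Lemma~\ref{lem:algebra} supplies $u$. It\^o's formula gives $u(Y_t)=e^{-\lambda_jt}u(Y_0)$, so $u=0$ at stationarity. The law of the first $j$ coordinates, and of every longer initial segment, is then singular. Hence $r'=r$, and both claims follow.
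\end{proof}

\section{Proof of the stationary approximation}
\label{app:approx}
This appendix proves Proposition~\ref{prop:approx}. We first compare the normal form with an exactly triangular recursion. We then compare that recursion with $\gamma\otimes\pi$.

\subsection{A triangular reference recursion}
Define
\[
T_\eps(y,z,z')=y+\eps G_1(y,z,z')+\eps^2b(y),\qquad
\hat Y^y_{k+1}=T_\eps(\hat Y^y_k,Z_k,Z_{k+1}),\quad \hat Y^y_0=y.
\]
Let $c=\frac12\min_i\lambda_i$. For each $p\ge2$ there are $C$ and $M$ such that, for every initial Markov state and all $k$,
\begin{equation}
\norm{\hat Y_k^y}_p\le C(1+|y|)^M,\qquad
\norm{\hat Y^y_k-\hat Y^0_k}_p\le Ce^{-c\alpha k}(1+|y|)^M.
\label{eq:stability}
\end{equation}
Both bounds follow by induction on the coordinate, for all $p$ at once. Coordinate $i$ obeys the recursion of Lemma~\ref{lem:filter} with $\lambda=\lambda_i$, and its inputs $D$ and $E$ are polynomials in the earlier coordinates. This gives the first bound. For the difference of two solutions, the inputs are bounded by a polynomial in the two solutions times the difference of their earlier coordinates. H\"older's inequality and Lemma~\ref{lem:filter} give the second bound.

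Set $\tilde Y_k=Y_k+\alpha\chi_{G_2}(Y_k,Z_k)$. By (N1) and \eqref{eq:averaging},
\[
\tilde Y_{k+1}=T_\eps(\tilde Y_k,Z_k,Z_{k+1})+\eps^2G_2^\circ(Y_k,Z_k,Z_{k+1})+\Os(\eps^3).
\]
Apply the same induction, with weight exponent zero, to $\tilde Y_k-\hat Y_k^{\tilde Y_0}$. This difference starts at zero, and the last two terms add only $\Os(\eps)$ to the inputs $D$ and $E$. Therefore
\begin{equation}
\sup_k\norm{Y_k-\hat Y_k^{\tilde Y_0}}_p=O(\eps)\qquad\text{for every }p.
\label{eq:pathwise}
\end{equation}

The first $r$ coordinates of the reference recursion evolve autonomously, and from now on we keep only those. Fix $h\in\cH_N$ and put $a_k=\E h(\hat Y_k^0,Z_k)$ with $Z_0\sim\pi$. Stationarity, \eqref{eq:stability}, and \eqref{eq:pathwise} give
\begin{equation}
\limsup_{k\to\infty}|\E h(V,Z_0)-a_k|\le C_N\eps.
\label{eq:first-half}
\end{equation}
Let $\hat P$ be the kernel of $(\hat Y_k,Z_k)$. By \eqref{eq:stability} and the Cauchy--Schwarz inequality, for some $M$ depending on $N$,
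\begin{equation}
|\hat P^kh(y,z)-\hat P^kh(0,z)|\le C_Ne^{-c\alpha k}(1+|y|)^M.
\label{eq:forget}
\end{equation}

\subsection{An almost invariant signed measure}
Define operators $P_0,P_1,P_2$ by
\begin{align*}
P_0g(y,z)&=\int g(y,z')P(z,\mathrm dz'),\\
P_1g(y,z)&=\int G_1\cdot\nabla g(y,z')P(z,\mathrm dz'),\\
P_2g(y,z)&=\int\bigl[b\cdot\nabla g(y,z')+\tfrac12G_1^\top\nabla^2g(y,z')G_1\bigr]P(z,\mathrm dz').
\end{align*}
Let $\mathcal S$ be the space of finite sums of measures $\rho(y)\mathrm dy\otimes\mu(\mathrm dz)$, where $\rho$ is a Schwartz function and $\mu$ is a finite signed measure. Since $G_1$ and $b$ are polynomials, integration by parts shows that $P_0,P_1,P_2$, acting on measures, preserve $\mathcal S$. So does $\cK$, acting on the $z$ variable.

Write $\norm{\nu}_{(M)}=\int(1+|y|)^M\dd|\nu|$. For every fixed $\nu\in\mathcal S$,
\begin{equation}
\norm{\nu\hat P-\nu P_0-\eps\nu P_1-\eps^2\nu P_2}_{(M)}=O(\eps^3).
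\label{eq:taylor-measure}
\end{equation}
To see this, fix $(z,z')$. For $t^2\max_i\lambda_i\le\frac12$, the triangular map $T_t$ is a bijection with Jacobian $\prod_i(1-\lambda_it^2)$. Its inverse is a polynomial of bounded degree whose coefficients have bounded $t$-derivatives, uniformly in $(z,z')$. The image of $\rho$ under $T_t$ has density $\rho(T_t^{-1}y)/\prod_i(1-\lambda_it^2)$. Its third $t$-derivative is a finite sum of polynomials in $y$ times derivatives of $\rho$ at $T_t^{-1}y$. The substitution $y=T_ty'$ bounds this sum in weighted $L^1$, uniformly in $t,z,z'$. Taylor's formula in $t$, integrated against $\mu(\mathrm dz)P(z,\mathrm dz')$, gives the remainder in \eqref{eq:taylor-measure}. Smooth compactly supported test functions identify the Taylor coefficients.

By Proposition~\ref{prop:dichotomy}(a), $\nu_0=\gamma\otimes\pi$ belongs to $\mathcal S$. Set
\[
\nu_1=\nu_0P_1\cK,\qquad \nu_2=(\nu_0P_2+\nu_1P_1)\cK,\qquad \nu=\nu_0+\eps\nu_1+\eps^2\nu_2.
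\]
If a test function $g$ depends only on $y$, then $P_1g=0$ by conditional centering, and $\nu_0P_2g=\int\cA g\dd\gamma=0$. Thus $\nu_0P_1$ and $\nu_0P_2+\nu_1P_1$ have zero $y$-marginal. Equation \eqref{eq:K} gives
\[
\nu_0P_0=\nu_0,\qquad \nu_1-\nu_1P_0=\nu_0P_1,\qquad \nu_2-\nu_2P_0=\nu_0P_2+\nu_1P_1.
\]
Together with \eqref{eq:taylor-measure}, these identities show that the defect $\Delta=\nu\hat P-\nu$ satisfies $\norm{\Delta}_{(M)}=O(\eps^3)$.

\subsection{Summation of the defect}
The operators $P_1$ and $P_2$ annihilate functions of $z$ alone. Hence $\nu_1$ and $\nu_2$ have zero $z$-marginal. It follows that $\nu$ has $z$-marginal $\pi$ and that $\Delta$ has zero $z$-marginal. We may therefore subtract $\hat P^kh(0,z)$ inside $\Delta(\hat P^kh)$ and apply \eqref{eq:forget}:
\[
|\nu\hat P^kh-\nu h|\le\sum_{i<k}|\Delta(\hat P^ih)|\le C_N\eps^3\sum_{i\ge0}e^{-c\alpha i}\le C_N\eps.
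\]
Since $a_k=\int\hat P^kh(0,z)\pi(\mathrm dz)$, \eqref{eq:forget} also gives $\nu\hat P^kh-a_k\to0$. Finally, $|\nu h-\nu_0h|\le C_N\eps$. Combining these estimates with \eqref{eq:first-half} proves Proposition~\ref{prop:approx}. \qed

\section{Exponents and limit laws of observables}
\label{app:obs}
This appendix proves Theorem~\ref{thm:obs}.

\subsection{The two alternatives}
Taylor's formula, polynomial growth, and \eqref{eq:expansion} give polynomials $\phi_j$ such that, for every $K$,
\[
\phi(X_\alpha)=\phi(x_\star)+\sum_{j=1}^K\eps^j\phi_j(V_\alpha,Z_\alpha)+\Os(\eps^{K+1}).
\]
If $\phi_j$ equals a constant $c_j$ almost everywhere for $\gamma\otimes\pi_\Bs$, then $\phi_j(\cdot,z)\equiv c_j$ for $\pi_\Bs$-almost every $z$, because $\gamma$ has a density. In that case $\phi_j(V_\alpha,Z_\alpha)=c_j$ almost surely on $\{Z_\alpha\in\Bs\}$. If this happens for every $j$, then (b) holds.

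Otherwise, let $\kappa$ be the first index for which it fails. On $\{Z_\alpha\in\Bs\}$,
\[
\eps^{-\kappa}\Bigl(\phi(X_\alpha)-\phi(x_\star)-\sum_{1\le j<\kappa}c_j\eps^j\Bigr)=\phi_\kappa(V_\alpha,Z_\alpha)+\Os(\eps).
\]
Let $\bar\phi$ and $\tau^2>0$ be the mean and variance of $\phi_\kappa$ under $\gamma\otimes\pi_\Bs$. Apply \eqref{eq:rate} to $\mathbf 1_\Bs\phi_\kappa^2$ and to $\mathbf 1_\Bs\,g\circ\phi_\kappa$ with $g$ $1$-Lipschitz. After their values at $v=0$ are subtracted, these functions lie in a fixed multiple of some $\cH_N$. The conditional mean and variance of the left side are therefore $\bar\phi+O(\eps)$ and $\tau^2+O(\eps)$. Its conditional law is within $O(\eps)$ in $W_1$ of the law of $\phi_\kappa$ under $\gamma\otimes\pi_\Bs$. This proves (a) with $Q=(\phi_\kappa-\bar\phi)/\tau$.

\subsection{Analytic problems}
We use Artin's approximation theorem \cite{Artin} in the following form. If a finite system $a_i(\eps,x)=0$ of real analytic equations near $(0,x_\star)$ has a formal power series solution $\hat x(\eps)$ with $\hat x(0)=x_\star$, then it has a convergent real solution $x(\eps)$ with $x(0)=x_\star$.

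Assume the additional hypotheses and (b). Fix $z\in\Bs$ with $\pi(z)>0$. Let $\mathbf z=(z_0,\dots,z_k)$ be a path of positive probability $p_{\mathbf z}$ from $z_0=z$ to a state $z_k\in\Bs$. Let $\Phi_{\mathbf z}(\alpha,x)$ be the result of the corresponding $k$ updates from $x$. The function
\[
a_{\mathbf z}(\eps,x)=\phi(\Phi_{\mathbf z}(\eps^2,x))-\phi(x)
\]
is real analytic on $\R^{1+d}$. It has polynomial growth in $x$, uniformly for $|\eps|\le1$. Because the chain is exogenous and the process is stationary,
\[
p_{\mathbf z}\,\E[a_{\mathbf z}(\eps,X_0)^2;\,Z_0=z]
\le\E[(\phi(X_k)-\phi(X_0))^2;\,Z_0,Z_k\in\Bs]\le4s_\alpha^2.
\]
The right side is smaller than every power of $\eps$. Insert \eqref{eq:expansion} and apply \eqref{eq:vanish}, with the set $\{z\}$, to each coefficient in turn. The formal series
\[
a_{\mathbf z}\Bigl(\eps,\ x_\star+\sum_{j\ge1}\eps^jR_j(v,z)\Bigr)
\]
vanishes for every $v$. Taking $v=0$ gives one formal solution of all the equations $a_{\mathbf z}=0$.

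The ring of analytic germs at $(0,x_\star)$ is Noetherian, so finitely many $a_{\mathbf z}$ generate the ideal generated by all of them. Artin's theorem gives an analytic curve $x(\eps)$, $|\eps|<\eps_0$, on whose germ these generators vanish. Each function $\eps\mapsto a_{\mathbf z}(\eps,x(\eps))$ then vanishes near zero. It is analytic on $(-\eps_0,\eps_0)$, so it vanishes on this whole interval, which does not depend on $\mathbf z$.

Fix $0<\eps<\eps_0$ so small that every update is a strict contraction. This is possible by strong monotonicity. At the first visit of the stationary chain to $z$, start a second iterate $X'$ from $x(\eps)$ and drive it by the same Markov path. Then $\phi(X_k')=\phi(x(\eps))$ at every later time with $Z_k\in\Bs$, and $|X_k-X'_k|\to0$ almost surely. Since $(X_k)$ is tight and $\phi$ is continuous,
\[
\bigl(\phi(X_k)-\phi(x(\eps))\bigr)\mathbf 1_{\{Z_k\in\Bs\}}\longrightarrow0\quad\text{in probability}.
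\]
The law of this variable does not depend on $k$, so it is zero almost surely. Hence $s_\alpha=0$. \qed

\section{Realization of every limit law}
\label{app:converse}
This appendix proves Theorem~\ref{thm:converse}. We build blocks of gradient steps that reproduce a discretization of the prescribed diffusion to high order.

\subsection{Products of gradient steps}
\begin{lemma}
\label{lem:words}
Let $K\ge2$, and let $\Phi(x)=x+\alpha F(\alpha,x)$ be a polynomial map for which $F(0,\cdot)$ is a gradient. Modulo monomials of total degree greater than $K$ in $(\alpha,x)$, $\Phi$ is a finite composition of steps $x\mapsto x-\alpha\nabla h(x)$. Here each $h$ is a polynomial in $x$ alone, of degree at most $K$, with $h(0)=0$.
\end{lemma}
\begin{proof}
Modulo those monomials, such maps $\Phi$ form a group $\mathsf G$. Let $\mathsf G_j$ be the normal subgroup of maps $x+O(\alpha^j)$, so that $\mathsf G_{K+1}$ is trivial. Let $\mathsf S$ be the semigroup generated by the steps. Clearly $\mathsf S\mathsf G_2=\mathsf G$. We show that $\mathsf S\mathsf G_j=\mathsf G$ implies $\mathsf S\mathsf G_{j+1}=\mathsf G$ for $2\le j\le K$.

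The quotient $\mathsf G_j/\mathsf G_{j+1}$ is central in $\mathsf G/\mathsf G_{j+1}$. It is the additive space $\mathcal V$ of polynomial vector fields of degree at most $K-j$. Let
\[
\mathcal C=\{F\in\mathcal V:\ x+\alpha^jF(x)\in\mathsf S\mathsf G_{j+1}\}.
\]
Composition and the substitution $\alpha\mapsto t\alpha$ preserve $\mathsf S$, so $\mathcal C$ is a convex cone. It suffices to prove $\mathcal C=\mathcal V$.

Let $a=x+\alpha E(x)$ be a step. Let $F$ be a field of degree at most $K-j+1$, required to be a gradient if $j=2$. By the induction hypothesis there is $g\in\mathsf S$ with $g=x+\alpha^{j-1}F(x)+O(\alpha^j)$. There are also $a',g'\in\mathsf S$ that invert $a,g$ modulo $\mathsf G_j$. By centrality, for every positive integer $k$,
\[
a^kg^k(a')^k(g')^k=x+\alpha^j\bigl(\pm k^2[E,F]+kF_0\bigr)\pmod{\mathsf G_{j+1}},
\]
where the sign and $F_0\in\mathcal V$ do not depend on $k$. Divide by $k^2$, let $k\to\infty$, and repeat with $-E$. The closure of $\mathcal C$ contains $[E,F]$ and $-[E,F]$, truncated to degree $K-j$.

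These brackets span $\mathcal V$. For $j>2$, use $[\partial_1,F]=\partial_1F$. For $j=2$, the same formula gives all gradients in $\mathcal V$. The field $x_i\partial_i$ is a gradient, and for a monomial $x^\beta$,
\[
[x_i\partial_i,\nabla x^\beta]=\beta_i\nabla x^\beta-2(\partial_ix^\beta)\partial_i.
\]
This supplies every monomial field in $\mathcal V$. Hence $\mathcal C$ is dense in $\mathcal V$. A dense convex subset of a finite-dimensional space is the whole space.
\end{proof}

\subsection{Construction of the instance}
Let $\gamma$ be the invariant law of the balanced diffusion \eqref{eq:sde}, with $S=\diag(s_i)$. Choose positive integers $\omega_1,\dots,\omega_r$ successively so that $(-1)^{\omega_i}=s_i$ and $\omega_i-\langle\omega,\beta\rangle\ge3$ for each monomial $y^\beta$ in the $i$th component of $b_0,\sigma_1,\dots,\sigma_n$. Put $\mathsf D=\diag(\eps^{\omega_i})$. For $\eta\in\{-1,1\}^n$, define
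\[
T_\eta(y)=y+\eps\sum_l\eta_l\sigma_l(y)+\eps^2b(y),\qquad \Phi_\eta=\mathsf D\circ T_\eta\circ\mathsf D^{-1}.
\]
Because the diffusion is balanced, $\omega_i-\langle\omega,\beta\rangle$ is odd for monomials of $\sigma_l$ and even for monomials of $b_0$. Thus only even powers of $\eps$ occur in $\Phi_\eta$. More precisely, $\Phi_\eta(x)$ is $x-\alpha\Lambda x$ plus $\alpha^2$ times a polynomial in $(\alpha,x)$.

Apply Lemma~\ref{lem:words} with $K=2+\max_i\omega_i$. It represents $\Phi_\eta$ by successive steps with potentials $h_{\eta,0},\dots,h_{\eta,k_\eta-1}$. Comparing the coefficients of $\alpha$ gives $\sum_ih_{\eta,i}(x)=\frac12x^\top\Lambda x$ exactly. Append zero potentials so that the lengths $k_\eta$ have greatest common divisor one.

Let the chain pass through the states $(\eta,0),\dots,(\eta,k_\eta-1)$ and then restart with a fresh uniform $\eta$. It is irreducible and aperiodic, and $\pi$ is uniform. The average $f$ of the potentials $h_z$ is a positive multiple of $x^\top\Lambda x$. Take a smooth compactly supported $\theta$ equal to one near zero, and set
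\[
f_z=f+\theta\,(h_z-f),\qquad \xi(\cdot,z)=\nabla f-\nabla f_z.
\]
The $f_z$ have average $f$, and all assumptions of Section~\ref{sec:setup} hold.

Let $\Bs$ be the set of states $(\eta,0)$. Given $Z_0\in\Bs$, the process observed at successive visits to $\Bs$ is a stationary sequence $(\tilde X_k,\eta^{(k)})$. The label $\eta^{(k)}$ is independent of $\tilde X_k$ and of the past. Lemma~\ref{lem:moments} gives $\tilde X_k=\Os(\eps)$, so
\[
\tilde X_{k+1}=\Phi_{\eta^{(k)}}(\tilde X_k)+\Os(\eps^{K+1}).
\]
Consequently $Y_k=\mathsf D^{-1}\tilde X_k$ satisfies $Y_{k+1}=T_{\eta^{(k)}}(Y_k)+\Os(\eps^3)$. The stationary case of Lemma~\ref{lem:filter}, applied to one coordinate after another, gives $Y_k=\Os(1)$. Proposition~\ref{prop:approx}, with the independent driving sequence $\eta^{(k-1)}$, shows that the law of $Y_k$ converges to $\gamma$ at rate $\eps$.

Conditionally on $Z_\alpha\in\Bs$, the vector $V'_\alpha=\mathsf D^{-1}X_\alpha$ is independent of $Z_\alpha$ and satisfies $X_\alpha=\mathsf DV'_\alpha$. It therefore has the properties in Theorem~\ref{thm:main} with limit $\gamma$. Step~6 of Section~\ref{sec:proof} completes the proof. \qed

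\section{Exponents from temporal dependence}
\label{app:examples}
\subsection{Equal autocovariances and different exponents}
On $\R^2$, take $f(x)=\frac12|x|^2-\frac12x_1^2x_2\,\theta(x/\delta)$, with $\theta$ as above and $\delta$ small enough for strong convexity. Let $(\eta_k)$ and $(\zeta_k)$, $k\in\mathbb Z$, be independent Rademacher variables. For either choice of sign, set
\[
a_k=\eta_k\Bigl(1+\frac{\zeta_k\pm\zeta_{k-2}}2\Bigr)^{1/2},\qquad \xi(Z_k)=(a_k-a_{k-1},\,0),
\]
where $Z_k$ records the last four pairs of signs. This chain satisfies $P^4=\pi$.

The pair $(a_{k-1},a_k)$ has the same law in both models. In both, the $a_k$ are uncorrelated with variance one, and the whole sequence is symmetric under a global sign change. The two noises therefore have the same symmetric marginal, the same autocovariances, and vanishing joint moments of odd order.

Write the stationary iterate as $(x_k,y_k)$. By Lemma~\ref{lem:moments}, the cutoff contributes errors that are $\Os(\alpha^K)$ for every $K$, and we omit them. With $t_k=x_k-\alpha a_{k-1}$,
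\begin{align*}
t_{k+1}&=t_k-\alpha x_k(1-y_k)=(1-\alpha)t_k-\alpha^2a_{k-1}+\alpha x_ky_k,\\
y_{k+1}&=(1-\alpha)y_k+\tfrac\alpha2x_k^2.
\end{align*}
Starting from $x_k=\Os(\eps)$, Lemma~\ref{lem:filter} gives successively $y_k=\Os(\alpha)$, $t_k=\Os(\alpha^{3/2})$, $x_k=\Os(\alpha)$, and $y_k=\Os(\alpha^2)$. Hence
\[
t_k=-\alpha^2\sum_{j\ge0}(1-\alpha)^ja_{k-2-j}+\Os(\alpha^3).
\]
By the central limit theorem for finitely dependent sequences, $\alpha^{-3/2}t_k\Rightarrow G/\sqrt2$. Removing finitely many summands does not change the limit, so $G$ is independent of $(\zeta_{k-2},\zeta_{k-3})$.

Put $J_k=y_k+t_k^2/2$. Completing a square gives
\begin{align*}
J_{k+1}&=(1-\alpha)J_k+\tfrac\alpha2(x_k-t_k)^2+\alpha t_kx_ky_k+\tfrac{\alpha^2}2x_k^2(1-y_k)^2\\
&=(1-\alpha)J_k+\tfrac12\alpha^3(1+\alpha)a_{k-1}^2+\Os(\alpha^{9/2}).
\end{align*}
Solving this recursion, we find a deterministic $c_\alpha$ such that
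\begin{align*}
y_k={}&c_\alpha-\frac{t_k^2}2+\frac{\alpha^3(1+\alpha)}4\Bigl[\zeta_{k-2}+(1-\alpha)\zeta_{k-3}\\
&\qquad+\bigl((1-\alpha)^2\pm1\bigr)\sum_{j\ge0}(1-\alpha)^j\zeta_{k-4-j}\Bigr]+\Os(\alpha^{7/2}).
\end{align*}
The infinite sum, multiplied by $\sqrt{2\alpha}$, is asymptotically standard normal. For the plus sign it dominates and gives the first limit in \eqref{eq:twins}. For the minus sign its contribution is $\Os(\alpha^{7/2})$, and the remaining terms give the second limit.

\subsection{Random reshuffling}
Let $f=n^{-1}\sum_{i=1}^nf_i$, where each $f_i$ has a Lipschitz gradient and is $C^\infty$ near $x_\star$. Each epoch visits the components in a fresh uniform order. The permutation and the position in the epoch form an irreducible finite chain. Put
\[
g_i=\nabla f_i(x_\star),\qquad H_i=\nabla^2f_i(x_\star),\qquad c_{ij}=H_jg_i-H_ig_j,\qquad \mu=-\frac1{2n}H^{-1}\sum_iH_ig_i,
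\]
and let $\Sigma'$ solve
\[
n(H\Sigma'+\Sigma'H)=\frac1{12}\Bigl(\sum_{i<j}c_{ij}c_{ij}^\top+n^2\sum_iHg_ig_i^\top H\Bigr).
\]
If $\Sigma'\succ0$, the stationary iterate $\tilde X$ at the start of an epoch satisfies
\begin{equation}
W_1\Bigl(\Law\bigl(\alpha^{-3/2}(\tilde X-x_\star-\alpha\mu)\bigr),\cN(0,\Sigma')\Bigr)\le C\sqrt\alpha.
\label{eq:rr}
\end{equation}

To prove this, take $x_\star=0$ and $H$ diagonal. By Lemma~\ref{lem:moments}, one epoch gives $\tilde X_{k+1}=(I-\alpha nH)\tilde X_k+\Os(\alpha^2)$. Lemma~\ref{lem:filter} improves the moment bound to $\tilde X_k=\Os(\alpha)$. Expanding one order further gives
\[
\tilde X_{k+1}=(I-\alpha nH)\tilde X_k+\alpha^2\sum_{i\text{ before }j}H_jg_i+\Os(\alpha^3).
\]
Let $s_{ij}=1$ if $i$ precedes $j$, and $s_{ij}=-1$ otherwise. Since $\sum_ig_i=0$, the last sum equals $nH\mu+\frac12\sum_{i<j}s_{ij}c_{ij}$. Signs of disjoint pairs are independent, $\E[s_{ij}s_{il}]=\frac13$ for distinct $i,j,l$, and $\sum_jc_{ij}=nHg_i$. The covariance of the sum is therefore the right side of the equation for $\Sigma'$. The vector $Y_k=\alpha^{-3/2}(\tilde X_k-\alpha\mu)$ satisfies
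\[
Y_{k+1}=(I-\alpha nH)Y_k+\frac\eps2\sum_{i<j}s_{ij}c_{ij}+\Os(\eps^3).
\]
Lemma~\ref{lem:filter} gives $Y_k=\Os(1)$, and Proposition~\ref{prop:approx} yields \eqref{eq:rr}. When $\Sigma'$ is singular, Theorem~\ref{thm:obs} describes the remaining directions.

\end{document}
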